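# Lower Bounds for the Proximal Point Method on Finslerian Hadamard Manifolds and the Cost of Irreversibility

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the proximal point method for a continuous convex function that attains its minimum on a forward complete Finslerian manifold of reversibility at most $\Lambda<\infty$. The optimality gap is $O(L^{-1/\Lambda})$ after a path of length $L$, and $O(k^{-1/(2\Lambda+1)})$ after $k$ iterations with a constant step size. Our main result is that neither exponent can be increased. Every slower polynomial rate occurs, from an open set of starting points, for a convex $C^1$ Kurdyka-Lojasiewicz function on a Finslerian Hadamard manifold. The dimension depends on $\Lambda$ and on the rate, but not on $k$. In these examples the distance from the iterates to the solution set tends to infinity. We also show that the iterates can be unbounded on arbitrarily small Randers perturbations of the hyperbolic plane.

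**Keywords** Proximal algorithms · Finslerian manifolds · Lower bounds · Reversibility · Kurdyka-Lojasiewicz inequality

## 1 Introduction

### 1.1 How Much Effort Does Accuracy Require?

A decision maker weighs the quality of a solution against the effort of reaching it [1]. Proximal algorithms model this balance when their regularization term is read as a cost of change [2]. Cruz Neto, Oliveira, Soares and Soubeyran [3] measured that cost by a Finslerian distance $d$, so that undoing a change may cost more than making it. Their agent follows the iteration

$$x_{k+1}\in\arg\min_{z\in M}\Big\{f(z)+\frac1{2\lambda_k}d^2(x_k,z)\Big\},\qquad \lambda_k>0. \tag{1}$$

Effort and decision time are then measured by the length of the path.

For a Kurdyka-Lojasiewicz (KL) function on a Finslerian Hadamard manifold, the results of [3] give finite length, rates of convergence and a bound on the time to convergence. They require that $\{x_k\}$ have an accumulation point, and the estimates apply once the iterates are near it. We ask what can be guaranteed from the starting point, in the favorable case of a convex function that has minimizers.

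Let $X^*\neq\emptyset$ be the set of minimizers of $f$, and put

$$\Delta_k=f(x_k)-\min f,\qquad \rho_k=d(x_k,X^*),\qquad L_k=\sum_{i<k}d(x_i,x_{i+1}),\qquad S_k=\sum_{i<k}\lambda_i .$$

Suppose that $f$ is continuous and convex, that $M$ is forward complete, and that reversing a path multiplies its length by at most $\Lambda$. A short argument (Theorem 4.1) gives

$$\Delta_k=O\big(L_k^{-1/\Lambda}\big),\qquad \Delta_k=O\big(S_k^{-1/(2\Lambda+1)}\big).$$

Our main result (Theorem 4.2) shows that both exponents are optimal. Given $\kappa>1/\Lambda$ and an upper bound for the step sizes, we construct a Hadamard manifold of this kind and a convex $C^1$ KL function such that, from an open set of starting points,

$$\Delta_k\asymp(1+L_k)^{-\kappa}\asymp(1+S_k)^{-\kappa/(\kappa+2)},\qquad \rho_k\asymp 1+L_k .$$

Here $\asymp$ means that the ratio of the two sides lies between positive constants. So the asymmetry of the costs determines the exponent of the worst-case trade-off. Moreover, the accumulation point assumed in [3] does not follow from convexity and the existence of minimizers, even when the metric is symmetric.

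### 1.2 Proximal Algorithms for Convex Functions

For convex functions with minimizers, $\Delta_k=O(1/S_k)$ in Hilbert spaces (Güler [4]) and in CAT(0) spaces (Bačák [5]). On a Riemannian Hadamard manifold, Ferreira and Oliveira [6] proved that the distance to each minimizer is non-increasing, and that the iterates converge if $S_k\to\infty$.

Less is known without an inner product. Ohta and Sturm [7] showed that gradient flows of convex functions on normed spaces need not be contractive. Ohta and Zhao [8] proved convergence of the flow for strongly convex functions on forward complete Finslerian manifolds.

The closest quantitative result that we know is due to Richtárik and Qian [9]. For normalized steepest descent on smooth convex functions in a normed space, they obtain the upper bound $O(k^{-1/3})$ without assuming bounded level sets. They also show that one step can increase the distance to the solution set. Our upper bound uses the same kind of comparison, together with an idea from the analysis of AdaBoost by Mukherjee et al. [10], which is to trade the growth of the distance against the decrease of the gap. We know of no earlier lower bound with these exponents for (1).

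Our examples start from a maximum of affine functions that makes the method use one coordinate after another, as in Nemirovsky and Yudin [11]. Such constructions normally need a dimension that grows with $k$. We instead reuse finitely many coordinates cyclically, at growing scales. A small negative curvature lets each affine piece be bent downward, without losing convexity of its positive part, so that it is switched off before its coordinates are needed again.

The curvature comes from a warped product in the sense of Bishop and O'Neill [12]. Warped products with non-Euclidean fibres are not smooth Finslerian metrics (see [13]), so we also prove a smoothing lemma that preserves negative flag curvature.

The paper has the following plan. Section 2 contains the geometric facts and the smoothing lemma. In Sect. 3 we construct the objective function, and in Sect. 4 we prove the upper and lower bounds. Section 5 gives an explicit two-dimensional example. Section 6 draws the consequences for decision time, and Sect. 7 lists what remains open.

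## 2 Elements of Finslerian Geometry

Our references are [14, 15]. A *Finslerian metric* $F$ on $M$ is smooth and positive on $TM\setminus\{0\}$, is positively homogeneous of degree one, and has a positive definite fibre Hessian $g_v$ of $F^2/2$ at each $v\ne0$. Its restriction to a tangent space is a *Minkowski norm*. The dual norm is $F^*(\xi)=\max_{F(v)=1}\xi(v)$, and $F(\operatorname{grad}f)=F^*(df)$.

The metric has *reversibility at most* $\Lambda$ iff $F(-v)\le\Lambda F(v)$ for all $v$. In that case $d(z,x)\le\Lambda d(x,z)$. A function is *convex* iff it is convex along every constant speed geodesic.

If the geodesic equations are $\ddot x^i+2G^i(x,\dot x)=0$, the Riemann curvature $R_v$ has the matrix

$$R^i_k=2\partial_{x^k}G^i-v^j\partial_{x^j}\partial_{v^k}G^i+2G^j\partial_{v^j}\partial_{v^k}G^i-\partial_{v^j}G^i\,\partial_{v^k}G^j. \tag{2}$$

It is self-adjoint for $g_v$, and $R_vv=0$. Hence all flags with pole $v$ have negative curvature iff $R_v$ has $\dim M-1$ negative eigenvalues. A *Hadamard manifold* is forward complete, simply connected and of non-positive flag curvature.

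**Lemma 2.1** *Let $M$ be a Hadamard manifold, let $f$ be $C^1$, and let $x_{k+1}$ satisfy (1) with $df(x_{k+1})\ne0$. Then*

$$d(x_k,x_{k+1})=\lambda_kF^*\big(-df(x_{k+1})\big).$$

*Moreover, the unit speed geodesic from $x_k$ arrives at $x_{k+1}$ with the unique unit velocity that maximizes $-df(x_{k+1})$.*

*Proof* We have $x_{k+1}\neq x_k$, because $d^2(x_k,\cdot)$ has zero differential at $x_k$. By the Cartan–Hadamard theorem and the Gauss lemma [14], $d(x_k,\cdot)$ is smooth at $x_{k+1}$ with differential $g_v(v,\cdot)$, where $v$ is the arrival velocity. Thus $-df(x_{k+1})=\lambda_k^{-1}d(x_k,x_{k+1})\,g_v(v,\cdot)$. On unit vectors, $g_v(v,\cdot)$ has maximum $1$, attained only at $v$. □

### 2.1 A Smooth Warped Product

Let $M=\mathbb R\times\mathbb R^n$, with points $(s,u)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_1$ norm of $\mathbb R^n$.

Fix a smooth non-decreasing function $\mu$ with $\mu(s)=1$ for $s\le0$ and $\mu(s)=s$ for $s\ge2$. Given $\varepsilon\in\,]0,1[$, define $\psi>0$ by $\psi'/\psi=-\varepsilon/\mu$ and $\psi(s)=s^{-\varepsilon}$ for $s\geq2$. Then

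$$\psi''/\psi=(\varepsilon\mu'+\varepsilon^2)/\mu^2 . \tag{3}$$

For a Minkowski norm $N$ on $\mathbb R^n$, put

$$F_N^2=\dot s^2+\psi(s)^2N(\dot u)^2.$$

This is smooth and strongly convex where $\dot u\ne0$. Since $\nabla^2(N^2)(v)v=\nabla(N^2)(v)$, its geodesic equations there are

$$\ddot s=\psi\psi'N(\dot u)^2,\qquad \psi\ddot u+2\psi'\dot s\,\dot u=0. \tag{4}$$

The next lemma removes the singularity at $\dot u=0$.

**Lemma 2.2** *Assume that $|v|\le N(v)$ and $N(-v)\le\Lambda N(v)$ for all $v$, and let $\zeta>0$. There is a Finslerian metric $F$ on $M$ such that:*

(i) *$F$ is complete, has negative flag curvature and reversibility at most $\Lambda$, and $F\ge F_{|\cdot|}$;*

(ii) *$F=F_N$ on the cone $|\dot s|<\psi(s)N(\dot u)$;*

(iii) *every geodesic satisfies $\ddot s\le\zeta\dot s^2/\mu$ and $\|\psi\ddot u+2\psi'\dot s\,\dot u\|\le\zeta\dot s^2/\mu$.*

*Proof* Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $]-\infty,-2]$ and $1$ on $[-1,\infty[$. For small $\tau>0$, put $r=\psi|\dot u|/|\dot s|\in[0,\infty]$ and

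$$F^2=\dot s^2+\psi^2\Big[|\dot u|^2+\chi(\tau\log r)\big(N(\dot u)^2-|\dot u|^2\big)\Big].$$

This function is smooth off the zero section. It has reversibility at most $\Lambda$ because $r$ is even, and it satisfies (ii) for small $\tau$. It dominates the Riemannian metric $F_{|\cdot|}$, which is complete [12]. It remains to check strong convexity, the curvature and (iii).

*Vectors with $r\notin[e^{-2/\tau},e^{-1/\tau}]$.* Near such a vector, either $F=F_{|\cdot|}$, or $F=F_N$ and $\dot u\ne0$. Strong convexity is clear, and (iii) follows from (4) because $\psi'<0$.

When the fibre norm is Euclidean, the sectional curvatures lie between $-\psi''/\psi$ and $-(\psi'/\psi)^2$, so they are negative [12]. For general $N$, (2) and (4) show that the curvature at $(\dot s,\dot u)$ depends on $N$ only through the 2-jet of $N^2$ at $\dot u$. By homogeneity, this is the 2-jet of a positive definite quadratic form. So the curvature operator equals that of a Riemannian warped product with the same $\psi$, and it has $n$ negative eigenvalues.

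*Vectors with $r=r_0\in[e^{-2/\tau},e^{-1/\tau}]$.* Let the base point be $(s_0,u_0)$, put $\mu_0=\mu(s_0)$, and scale the vector so that $|\dot s|=\mu_0$. Introduce coordinates $(\sigma,z)$ by

$$s=s_0+\mu_0\sigma,\qquad u=u_0+r_0\mu_0z/\psi(s_0).$$

The vector now has $|\dot\sigma|=|\dot z|=1$. The function $\tilde\psi(\sigma)=\psi(s_0+\mu_0\sigma)/\psi(s_0)$ has each of its derivatives at $0$ bounded independently of $s_0$, and $\tilde\psi''(0)\ge\varepsilon^2$ by (3).

With $a=\tau\log r_0\in[-2,-1]$, we have $F^2/\mu_0^2=\dot\sigma^2+r_0^2P$, where

$$P=\tilde\psi^2\Big[|\dot z|^2+\chi\Big(a+\tau\log\frac{\tilde\psi|\dot z|}{|\dot\sigma|}\Big)\big(N(\dot z)^2-|\dot z|^2\big)\Big].$$

Let $Q=(1-\chi(a))|\cdot|^2+\chi(a)N^2$. Its Hessian is positive definite on the unit sphere, uniformly in $a$. At our vector, $P-\tilde\psi^2Q(\dot z)$ and its derivatives up to order four are $O(\tau)$, and $r_0\le\tau$. These estimates, and those below, are uniform over all vectors under consideration.

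After dividing the $z$-rows and the $z$-columns by $r_0$, the fibre Hessian of $F^2/\mu_0^2$ becomes $\operatorname{diag}(2,\nabla^2Q)+O(\tau)$. This proves strong convexity.

The geodesic equations are

$$2\ddot\sigma+r_0^2\Big(\frac{d}{dt}P_{\dot\sigma}-P_\sigma\Big)=0,\qquad \frac d{dt}P_{\dot z}=0 .$$

The matrix multiplying the accelerations is again $\operatorname{diag}(2,\nabla^2Q)+O(\tau)$. Hence the accelerations, together with their derivatives up to order two, differ by $O(\tau)$ from those of the system

$$\ddot\sigma=0,\qquad \ddot z=-2(\tilde\psi'/\tilde\psi)\dot\sigma\dot z .$$

In the original coordinates, $\ddot s$ and $\psi\ddot u+2\psi'\dot s\dot u$ are therefore $O(\tau)\mu_0=O(\tau)\dot s^2/\mu_0$. This gives (iii) for small $\tau$.

For the last system, the matrix (2) is bounded, its $\sigma$-row vanishes, and its $z$-block is $-\tilde\psi''(0)I$. So it has $n$ eigenvalues that are at most $-\varepsilon^2$. The curvature operator of $F$ differs from it by $O(\tau)$ and has real eigenvalues. For small $\tau$, therefore, $n$ of them are negative. □

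## 3 A Convex Function with the Kurdyka-Lojasiewicz Property

**Definition 3.1** A $C^1$ function $f$ has the KL property with exponent $1/2$ iff, for each $\bar x$, there is $C>0$ such that $F^*(df(x))\ge C\sqrt{f(x)-f(\bar x)}$ for all $x$ near $\bar x$ with $f(x)>f(\bar x)$.

For such functions, [3, Theorems 4.1 and 4.2] give linear convergence on a Hadamard manifold, provided the step sizes lie between positive constants and the sequence has an accumulation point.

Fix $\Lambda\ge1$ and $\kappa>1/\Lambda$. As $q\downarrow1$, the ratio $\log\frac{\Lambda}{\Lambda+1-q}\big/\log q$ tends to $1/\Lambda$. So we can choose $q\in\,]1,3/2]$, $p\in\,]1,2]$ and $\nu>0$ with

$$\kappa\log q=p\log\frac{\Lambda}{\Lambda+1-q}+\nu(q-1). \tag{5}$$

Next we take a small $\eta>0$, put $\varepsilon=\eta^3$, and choose an integer $m$ with

$$\eta^2(\eta q^m/4)^{\varepsilon/2}>6\Lambda . \tag{6}$$

In particular $q^{-m}<\eta$. We set $n=2m+1$. The norm $N$ and the metric $F$ are chosen below. Last of all we choose a large $t_0\geq 8/\eta$, and put $t_j=t_0q^j$.

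In this section and in Lemmas 4.1–4.3, the positive constants $c$ and the constants in $O(\cdot)$ depend only on $\Lambda,\kappa,q,p$. They do not depend on $\eta$, $n$, $j$ or $t_0$. The symbol $o(\cdot)$ refers to $\eta\to0$, with the same uniformity.

Let $e_i$ be the standard basis of $\mathbb R^n$, with $i\in\mathbb Z$ read modulo $n$. Define linear forms $\ell_j$ by

$$\ell_j(e_j)=-1,\qquad \ell_j(e_{j+i})=-(1-\eta),\qquad \ell_j(e_{j-i})=(1-\eta)\Lambda\qquad(1\le i\le m).$$

Note that $|\ell_j(v)|\le\Lambda\|v\|$. For a Minkowski norm $N$ and a form $\ell\ne0$, let $v_\ell$ be the $N$-unit vector that maximizes $-\ell$.

**Lemma 3.1** *There is a Minkowski norm $N\ge|\cdot|$, of reversibility at most $\Lambda$, with the following properties for every $j$. First, $\|v_{\ell_j}-e_j\|\le\eta$. Second, if $\ell\in[\ell_j,\ell_{j+1}]$, then $N^*(-\ell)=1+O(\eta)$ and $v_\ell$ is within $\ell_1$-distance $\eta$ of the segment $[e_j,e_{j+1}]$.*

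*Proof* For $a>0$, let

$$N(v)=\frac{\Lambda+1}2\sum_i\sqrt{v_i^2+a|v|^2}-\frac{\Lambda-1}2\sum_iv_i .$$

This is a sum of Euclidean norms and a linear form, and it is at least $\|v\|$. So it is a Minkowski norm. The first sum dominates $|\sum v_i|$, which gives the reversibility bound.

As $a\to0$, $N$ tends to the gauge of the polytope with vertices $e_i$ and $-e_i/\Lambda$. Let $\ell\in[\ell_j,\ell_{j+1}]$. At every vertex other than $e_j$ and $e_{j+1}$ we have $-\ell\le1-\eta$. The larger of $-\ell(e_j)$ and $-\ell(e_{j+1})$ lies in $]1-\eta,1]$. So all maximizers of $-\ell$ on the polytope lie in $[e_j,e_{j+1}]$, and for $\ell=\ell_j$ the only one is $e_j$. The forms considered make up a compact set, so the assertions hold for small $a$. □

With this $N$, let $F$ be given by Lemma 2.2, where $\zeta$ is so small that

$$\zeta\,(\varepsilon+\Lambda/\eta+2\sup\mu')\le\varepsilon^2/2. \tag{7}$$

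Write $y=\psi(s)u$. For integers $j\ge0$, define

$$\theta_j(s)=\eta\big(t_j+t_j^{-\varepsilon/2}\mu(s)^{1+\varepsilon/2}\big),\qquad h_j(s,u)=\ell_j(y)-\theta_j(s).$$

The superlinear growth of $\theta_j$ will switch $h_j$ off at later scales. The next lemma shows that the curvature compensates for this growth.

**Lemma 3.2** *For large $t_0$, every function $\max\{h_j,0\}$ is convex on $(M,F)$.*

*Proof* The definition gives $\theta_j\ge\eta\mu$ and $0\le\theta_j'\le2(\sup\mu')\theta_j/\mu$. We also have

$$\theta_j''\le(\varepsilon\mu'+\varepsilon^2/2)\,\theta_j/\mu^2 .$$

For $s\le0$ and $s\ge2$ this follows by differentiation. On $[0,2]$ it holds for large $t_0$, because $\theta_j''$ is bounded there independently of $t_j\geq1$, while $\theta_j\ge\eta t_0$.

Along a geodesic, (3) and Lemma 2.2(iii) give

$$\frac{\ddot\psi}{\psi}=\frac{\psi''\dot s^2+\psi'\ddot s}{\psi}\ge(\varepsilon\mu'+\varepsilon^2-\varepsilon\zeta)\frac{\dot s^2}{\mu^2}\ge0 .$$

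Where $h_j\ge0$ we have $\ell_j(y)\ge\theta_j$, and therefore

$$\begin{aligned}
\ddot h_j&=\frac{\ddot\psi}{\psi}\ell_j(y)+\ell_j(\psi\ddot u+2\psi'\dot s\dot u)-\theta_j''\dot s^2-\theta_j'\ddot s\\
&\ge\frac{\theta_j\dot s^2}{\mu^2}\Big(\frac{\varepsilon^2}2-\varepsilon\zeta-\frac{\Lambda\zeta}\eta-2\zeta\sup\mu'\Big)\ge0
\end{aligned}$$

by (7). Finally, a continuous non-negative function on an interval is convex if it is locally convex where it is positive. □

The function $H(z)=\max\{z,0\}^pe^{\nu z}$ is convex, non-decreasing and $C^1$. Hence the functions

$$f_j=t_j^{-\kappa}H(h_j/t_j),\qquad j\ge0,$$

are convex and $C^1$. Since $h_j\le\Lambda\|y\|-\eta t_j$, only finitely many of them are nonzero on a given compact set.

We combine them by a smooth maximum, a standard device for smoothing the norm of $c_0$ (cf. [16]). Let $\Omega\ge0$ be smooth and convex, vanish exactly on $]-\infty,1-\eta]$, and satisfy $\Omega(1)=1$. Put

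$$f(x)=\inf\Big\{r>0:\ \sum_{j\ge0}\Omega\big(f_j(x)/r\big)\le1\Big\}. \tag{8}$$

Then $\max_jf_j\le f\le(1-\eta)^{-1}\max_jf_j$. We call $j$ *active* at $x$ iff $f_j(x)>(1-\eta)f(x)$.

**Theorem 3.1** *The function $f$ is convex and $C^1$, is $C^\infty$ where it is positive, and attains its minimum $0$. It has the KL property with exponent $1/2$. Where $f>0$,*

$$df=\sum_{j\text{ active}}w_j\,df_j,\qquad w_j\ge0,\qquad 1\le\sum w_j\le2. \tag{9}$$

*Proof* The right side of (8) is the gauge of a convex set evaluated at $(f_j(x))_j$, and it is non-decreasing in each entry. So $f$ is convex. It vanishes on the line $u=0$.

Where $f>0$, it solves $\sum\Omega(f_j/f)=1$, and the terms with $f_j=0$ play no role nearby. The implicit function theorem gives smoothness and (9), with

$$w_j=\Omega'(f_j/f)\Big/\sum_i\Omega'(f_i/f)\,f_i/f .$$

At a zero of $f$, all $f_j$ and all $df_j$ vanish. The bound $f\le2\max f_j$ and (9) then show that $df$ exists, vanishes and is continuous there.

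If $f(\bar x)>0$, convexity gives $df(\bar x)\neq0$, and the KL inequality is immediate. Let $f(\bar x)=0$. Near $\bar x$ only finitely many indices are active, and they satisfy $0<h_j\le t_j$. Since $p\le 2$, we have $H'\ge\sqrt H$ on $[0,1]$. For an active $j$, the vector field $V=(0,u)$ satisfies $dh_j(V)=\ell_j(y)\ge\eta t_j$. Hence

$$df_j(V)\ge\eta\,t_j^{-\kappa/2}\sqrt{f_j}\ge\eta\,t_j^{-\kappa/2}\sqrt{f/2}.$$

As $F(V)$ is locally bounded, (9) gives the KL inequality. □

## 4 Proximal Point Algorithm

If $M$ is forward complete and $f$ is continuous and bounded below, the minimum in (1) is attained, by the Hopf–Rinow theorem. Our statements hold for every choice of minimizers.

### 4.1 Upper Bounds

**Theorem 4.1** *Let $(M,F)$ be forward complete, with reversibility at most $\Lambda$. Let $f$ be continuous and convex, with $X^*\ne\emptyset$ and $x_0\notin X^*$. Then*

$$\Delta_k\le\Delta_0\Big(1+\frac{\Lambda L_k}{\rho_0}\Big)^{-1/\Lambda},\qquad 
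\Delta_k\le\Delta_0\Big(1+\frac{(2\Lambda+1)\Delta_0S_k}{2\rho_0^2}\Big)^{-1/(2\Lambda+1)} .$$

*Proof* The sequence is constant once it reaches $X^*$, so we may assume that the gaps are positive. Put $a_k=d(x_k,x_{k+1})$. Comparing $x_{k+1}$ with the points of a minimal geodesic from $x_k$ to $X^*$ gives

$$\Delta_{k+1}+\frac{a_k^2}{2\lambda_k}\le(1-\alpha)\Delta_k+\frac{\alpha^2\rho_k^2}{2\lambda_k},\qquad0\le\alpha\le1. \tag{10}$$

The choice $\alpha=1$ shows that $a_k\le\rho_k$. The choice $\alpha=a_k/\rho_k$ then gives

$$\Delta_{k+1}\le(1-a_k/\rho_k)\Delta_k. \tag{11}$$

Let $B_k=\rho_0+\Lambda L_k$. The triangle inequality gives $\rho_k\le B_k$, and $(B_{k+1}/B_k)^{1/\Lambda}\le1+a_k/B_k$. By (11), $\Delta_kB_k^{1/\Lambda}$ is non-increasing. This is the first estimate.

With $z_k=\Delta_0/\Delta_k$, we now have $\rho_k\le B_k\le\rho_0z_k^\Lambda$. Hence

$$\beta_k:=\frac{\lambda_k\Delta_k}{\rho_k^2}\ge\frac{\lambda_k\Delta_0}{\rho_0^{2}}\,z_k^{-(2\Lambda+1)} .$$

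Taking $\alpha=\beta_k/(1+\beta_k)$ in (10) yields

$$\frac{\Delta_{k+1}}{\Delta_k}\le\frac{2+3\beta_k}{2(1+\beta_k)^2}\le\frac1{1+\beta_k/2}.$$

By Bernoulli's inequality, $z_{k+1}^{2\Lambda+1}\ge z_k^{2\Lambda+1}+(2\Lambda+1)\lambda_k\Delta_0/(2\rho_0^2)$. Summation gives the second estimate. □

### 4.2 Lower Bounds

We return to the data of Sect. 3. Fix $\bar\lambda>0$, let $\lambda_k\in\,]0,\bar\lambda]$, and take $x_0$ in the open set

$$U=\big\{\eta t_0/2<s<2\eta t_0,\ \ \|y-t_0e_{-1}\|<\tfrac14\sqrt\eta\,t_0\big\}.$$

On $U$ we have $f\le2t_0^{-\kappa}H(2\Lambda)$. Since $d^2(x_k,x_{k+1})\le2\bar\lambda f(x_0)$, all steps have length at most $1$ when $t_0$ is large.

Join consecutive iterates by unit speed geodesics, so that $x_k$ is reached at time $t=t_0+L_k$. We will show that $y$ moves almost in the direction $e_j$, from a time near $t_j$ until a time near $t_{j+1}$.

Put $\delta=(q-1)/5\le1/10$, so that

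$$(1-\delta)t_{i+1}-(1+\delta)t_i\ge(q-1)t_i/2. \tag{12}$$

Suppose that we are given $j\geq0$ and times $T_0,\dots,T_j$ with $|T_i/t_i-1|\le\delta$. Set $T_{-1}=0$ and

$$Y(t)=\sum_{i=-1}^{j-1}(T_{i+1}-T_i)e_i+(t-T_j)e_j .$$

We say that a point is *$j$-close at time $t$* iff

$$T_j\le t\le(1+\delta)t_{j+1},\qquad \eta t/3\le s\le3\eta t,\qquad\|y-Y(t)\|\le\sqrt\eta\,t_j .$$

The coefficients of $Y(t)$ are non-negative and add up to $t$. So such a point has $\|y\|\le2t$, and also $s\ge2$.

**Lemma 4.1** *For small $\eta$, a point that is $j$-close at time $t$ has the following properties.*

(i) *Both $h_j$ and $h_{j+1}$ lie in $[ct,2\Lambda t]$.*

(ii) *If $j-m<i<j$, then $h_i\le h_j-ct$. If $t\ge(1-\delta)t_{j+1}$, then $h_j\le h_{j+1}-ct$.*

(iii) *If $i\le j-m$, then $h_i<0$. No index $i\ge j+2$ is active.*

(iv) *If $t\le(1-\delta)t_{j+1}$, then $f_{j+1}\le(1-c)f_j$. If $t\ge(1+\delta)t_{j+1}-1$, then $f_j\le(1-c)f_{j+1}$.*

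*Proof* Let $j-m<i\le j$. The terms of $Y(t)$ with index at least $i$ have total coefficient $t-T_i$, and $\ell_i=-1+O(\eta)$ on their basis vectors. The other terms have total coefficient $T_i$. On their basis vectors $\ell_i=(1-\eta)\Lambda$, except possibly for indices below $i-m$, whose total coefficient is $O(q^{-m}t)=O(\eta t)$.

In the same way, $\ell_{j+1}(Y(t))=\Lambda t+O(\eta t)$. Also $\ell_i(Y(t))\le\Lambda t$ for every $i$. All $\theta_i$ are positive, and $\theta_j,\theta_{j+1}=O(\eta t)$. Consequently

$$\begin{aligned}
h_i&\le(\Lambda+1)T_i-t+o(t)&&(j-m<i\le j),&&\text{with equality for }i=j,\\
h_i&\le\Lambda t+o(t)&&(i>j),&&\text{with equality for }i=j+1 .
\end{aligned}\tag{13}$$

Since $(\Lambda+1)(1-\delta)-(1+\delta)q\ge0.15$, assertion (i) follows. Assertion (ii) follows from (12) and (13).

If $i\le j-m$, then $s/t_i\ge\eta q^m/4$. By (6),

$$\theta_i\ge\eta s(s/t_i)^{\varepsilon/2}>2\Lambda t\ge\ell_i(y).$$

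If $i\ge j+2$, then (13) gives $h_i/t_i\le h_{j+1}/t_{j+1}$, so $f_i\le q^{-\kappa}f_{j+1}$. This proves (iii).

For (iv), put $X=T_j/t_j$ and $Z=t/t_{j+1}$. By (13) and (i), $\log(f_{j+1}/f_j)=D(X,Z)+o(1)$, where

$$D(X,Z)=\log H(\Lambda Z)-\log H\big((\Lambda+1)X-qZ\big)-\kappa\log q .$$

This function decreases in $X$ and increases in $Z$. By (5), $D(X,X)=\nu(q-1)(X-1)$. Since $|X-1|\le\delta$, we obtain

$$D(X,1-\delta)\le-\nu(q-1)\delta,\qquad D(X,1+\delta)\ge\nu(q-1)\delta.$$

As $1/t_{j+1}\le\eta$, this gives (iv). □

Next we determine the direction of one step.

**Lemma 4.2** *At a point that is $j$-close at time $t$, and at which no index $i<j$ is active,*

$$ct^{-\kappa}\le f\le t^{-\kappa}/c,\qquad ct^{-\kappa-1}\le F^*(-df)\le t^{-\kappa-1}/c . \tag{14}$$

*Suppose that $x_{k+1}$ is such a point, and that the path is $j$-close during the whole step from $x_k$ to $x_{k+1}$. Then, during this step:*

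(i) *$\eta/2\le\dot s\le2\eta$;*

(ii) *$\dot y$ is within $\ell_1$-distance $O(\eta)$ of $[e_j,e_{j+1}]$, and of $e_j$ if $j+1$ is not active at $x_{k+1}$;*

(iii) *$f_i/f_j$ is non-increasing for each $i<j$, and $\frac d{dt}\log(f_{j+1}/f_j)\ge c/t$ whenever $t\ge(1-\delta)t_{j+1}$.*

*Proof* By Lemma 4.1(iii), only $j$ and $j+1$ can be active. For these two indices, $s/t_i$ is of order $\eta$. Since $\varepsilon=\eta^3$,

$$-\partial_sh_i=\eta(1+\varepsilon/2)(s/t_i)^{\varepsilon/2}+\varepsilon\ell_i(y)/s=\eta(1+o(1)).$$

By (9) and Lemma 4.1(i),

$$-df=A\big(\vartheta\,ds-\psi\,\ell(du)\big),$$

where $A$ is of order $t^{-\kappa-1}$, $\vartheta=\eta(1+o(1))$, and $\ell$ is a convex combination of the active forms. Among $F_N$-unit vectors, $-df$ is maximized by

$$(\dot s,\psi\dot u)=\frac{\big(\vartheta,\ N^*(-\ell)\,v_\ell\big)}{\sqrt{\vartheta^2+N^*(-\ell)^2}} .$$

This vector lies in the open cone of Lemma 2.2(ii). So it is a local, hence global, maximizer on the convex unit ball of $F$. With Lemmas 3.1 and 4.1(i), this proves (14).

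By Lemma 2.1, the step arrives at $x_{k+1}$ with this velocity. While the velocity is in the cone, (4) shows that $|\ddot s|\le\varepsilon$ and that the direction of $\dot u$ is constant. The step lasts at most one unit of time. So its velocity stays in the cone, with

$$\dot s=\eta(1+o(1)),\qquad\psi\dot u=\sqrt{1-\dot s^2}\;v_\ell .$$

Since $\dot y=\psi\dot u-\varepsilon(\dot s/s)y$, assertions (i) and (ii) follow from Lemma 3.1.

Now $\dot h_i=\ell_i(\dot y)-\theta_i'\dot s$. By (i) and (ii),

$$\dot h_i\le-1+O(\eta)\quad(j-m<i\le j),\qquad \dot h_l\ge-1-O(\eta)\quad(l=j,j+1).$$

Where $h_i>0$, we have $\frac d{dt}\log f_i=A_i\dot h_i$, with $A_i=p/h_i+\nu/t_i$.

Let $i<l$ be one of the pairs of indices compared in Lemma 4.1(ii), and suppose that $h_i>0$. Then $h_i\le(1-c)h_l$ and $t_i\le t_l/q$, so $A_i\ge(1+c)A_l$. Also $A_l\ge1/(2\Lambda t)$. Therefore, for small $\eta$,

$$\frac d{dt}\log\frac{f_l}{f_i}\ge A_i\big(1-O(\eta)\big)-A_l\big(1+O(\eta)\big)\ge\frac ct .$$

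Where $h_i\le0$, the $C^1$ function $f_i/f_j$ has zero derivative. By Lemma 4.1(iii), this case includes all $i\le j-m$. Assertion (iii) follows. □

We now divide the sequence into *stages*. Stage $0$ starts at $x_0$. Stage $j$ ends, and stage $j+1$ starts, at the first iterate of stage $j$ at which $f_j\le(1-2\eta)f_{j+1}$. If there is no such iterate, stage $j$ never ends. From now on, $T_j$ is the starting time of stage $j$.

**Lemma 4.3** *For small $\eta$ and large $t_0$, each stage $j$ that occurs has $|T_j/t_j-1|\le\delta$. All its iterates, including the last, satisfy*

$$\begin{gathered}
t\le(1+\delta)t_{j+1},\qquad \eta t/2\le s\le2\eta t,\qquad \|y-Y(t)\|\le\tfrac14\sqrt\eta\,t_{j+1},\\
f_i\le(1-2\eta)f_j\quad\text{for all }i<j .
\end{gathered}\tag{15}$$

*Proof* We use induction on $j$. The hypothesis is that $T_0,\dots,T_j$ are as stated, and that the first iterate of stage $j$ satisfies (15) with the sharper bound $\|y-Y(T_j)\|\le\frac14\sqrt\eta\,t_j$. For $j=0$ this follows from the definition of $U$.

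Within the stage we use induction on the iterates. Suppose that (15) holds up to $x_k$, that Lemma 4.2 applies to the earlier steps of the stage, and that the stage does not end at $x_k$. By Lemma 4.1(iv), $x_k$ is reached before time $(1+\delta)t_{j+1}-1$. So the first inequality of (15) holds at $x_{k+1}$.

We check that Lemma 4.2 applies to the next step. While the path is $j$-close, the bound $F\ge F_{|\cdot|}$ gives $|\dot s|\le1$ and $\|\dot y\|\le\sqrt n+6$. The margins for $s$ and $y$ between (15) and $j$-closeness are at least $c\eta t_0$. So, for large $t_0$, the whole step is $j$-close.

For $j-m<i\le j$, the numbers $h_i/t_i$ are then bounded, and they change during the step by at most $C/t_0$. The bound and the constant $C$ may depend on $\eta$ and $m$, but not on $j$ or $t_0$. Moreover $h_j/t_j\ge c$. Thus, for large $t_0$, each ratio

$$f_i/f_j=q^{\kappa(j-i)}H(h_i/t_i)/H(h_j/t_j)$$

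changes by less than $\eta$. Together with (15) and Lemma 4.1(iii), this shows that no $i<j$ is active at $x_{k+1}$.

So Lemma 4.2 applies. Its parts (i) and (iii) give the second and fourth conditions of (15) at $x_{k+1}$.

For the third condition, call a step *mixed* iff $j+1$ is active at its endpoint. At the end of the first mixed step of the stage, if there is one, $f_{j+1}/f_j>1-\eta$. By Lemma 4.1(iv), this happens after time $(1-\delta)t_{j+1}$. From then on, $\log(f_{j+1}/f_j)$ increases at a rate of at least $c/t$. At $x_k$ we still have $f_{j+1}/f_j<(1-2\eta)^{-1}$. Hence the mixed steps of the stage up to $x_{k+1}$ have total length at most $O(\eta t_j)+2=O(\eta t_j)$.

On mixed steps $\|\dot y-e_j\|=O(1)$, and on the others $\|\dot y-e_j\|=O(\eta)$. So at $x_{k+1}$, for small $\eta$,

$$\|y-Y(t)\|\le\tfrac14\sqrt\eta\,t_j+O(\eta t_j)\le\tfrac14\sqrt\eta\,t_{j+1}.$$

This proves (15) throughout the stage.

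If the stage ends, Lemma 4.1(iv) and (15) give $|T_{j+1}/t_{j+1}-1|\le\delta$. The rest of the hypothesis for stage $j+1$ follows from (15) and the stopping rule. □

We can now prove the main result.

**Theorem 4.2** *Let $\Lambda\ge1$, $\kappa>1/\Lambda$ and $\bar\lambda>0$. There exist*

(a) *a finite-dimensional Finslerian Hadamard manifold $(M,F)$, with negative flag curvature and reversibility at most $\Lambda$;*

(b) *a convex $C^1$ function $f$ on $M$ that has minimizers and has the KL property with exponent $1/2$;*

(c) *a non-empty open set $U\subset M$,*

*such that every sequence (1) with $x_0\in U$ and $\lambda_k\in\,]0,\bar\lambda]$ satisfies, for all $k\ge0$,*

$$\Delta_k\asymp(1+L_k)^{-\kappa}\asymp(1+S_k)^{-\kappa/(\kappa+2)},\qquad\rho_k\asymp1+L_k .$$

*The implied constants do not depend on $k$, $x_0$ or the step sizes. In particular, if $S_k\to\infty$, then $\rho_k\to\infty$ and the sequence has no accumulation point. Neither of the exponents $1/\Lambda$ and $1/(2\Lambda+1)$ in Theorem 4.1 can be increased, even if the constants may depend on $M$, $f$ and $x_0$.*

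*Proof* Take the data constructed above. Lemma 2.2 gives (a), and Theorem 3.1 gives (b).

By Lemma 4.3, (14) holds at every iterate $x_k$, with $t=t_0+L_k$. Thus $\Delta_k\asymp(t_0+L_k)^{-\kappa}$. By Lemma 2.1,

$$L_{k+1}-L_k\asymp\lambda_k(t_0+L_{k+1})^{-\kappa-1}.$$

Since the steps have length at most $1$, it follows that

$$(t_0+L_{k+1})^{\kappa+2}-(t_0+L_k)^{\kappa+2}\asymp\lambda_k.$$

Summation gives $1+L_k\asymp(1+S_k)^{1/(\kappa+2)}$.

Convexity and (14) give $\rho_k\ge\Delta_k/F^*(-df(x_k))\ge c(t_0+L_k)$. On the other hand, the segment from $x_k=(s,u)$ to the minimizer $(s,0)$ has length $N(-y)$, and $\|y\|\le2(t_0+L_k)$. Hence $\rho_k\asymp1+L_k$.

For the last assertion, take constant steps and let $\kappa\downarrow1/\Lambda$. Then $\kappa/(\kappa+2)\downarrow1/(2\Lambda+1)$. □

**Remark 4.1** For $\Lambda=1$ the distance is symmetric, and the optimal exponent of $S_k$ is $1/3$. So the Riemannian rate $O(1/S_k)$ fails even without asymmetry.

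## 5 An Example on a Randers Surface

The manifolds above have large dimension. Unbounded sequences already occur in dimension two, for analytic data arbitrarily close to the Riemannian case. On the half-plane $\{(u,s):s>0\}$, consider

$$F_b=\frac{\sqrt{\dot u^2+\dot s^2}+b\,\dot s}{s},\qquad f(u,s)=\frac{u^P}{s^2}.$$

**Proposition 5.1** *Let $0<b\le1/3$, and let $P\ge50/b^2$ be an even integer. Then $F_b$ is a Hadamard metric, and $f$ is convex with $X^*=\{u=0\}$. For each $\bar\lambda>0$ there is a non-empty open set of starting points from which every sequence (1) with $\lambda_k\le\bar\lambda$ and $S_k\to\infty$ eventually leaves every compact set.*

*Proof* The metric $F_b$ is equivalent to the hyperbolic metric, so it is complete. It differs from that metric by an exact form, so the two have the same unparametrized geodesics. In hyperbolic arc length, these satisfy

$$\dot u=s\cos\alpha,\qquad\dot s=s\sin\alpha,\qquad\dot\alpha=-\cos\alpha .$$

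Along them, $F_b=1+b\sin\alpha$, $\dot F_b=-b\cos^2\alpha$ and $\ddot F_b=-2b\cos^2\alpha\sin\alpha$.

Under a projective change $G^i\mapsto G^i+\Pi v^i$, the operator $R_v$ changes, modulo $v$, by $(\Pi^2-\dot\Pi)I$; see [17]. Here $\Pi=\dot F_b/(2F_b)$. So the flag curvature $K$ satisfies

$$KF_b^2=-1+\frac34\Big(\frac{\dot F_b}{F_b}\Big)^2-\frac{\ddot F_b}{2F_b}\le-1+\frac3{16}+\frac12<0 .$$

Convexity in $F_b$-arc length means that $\ddot f\ge\dot f\dot F_b/F_b$. Both sides vanish at $u=0$. Elsewhere, put $B=\dot f/f$ and $J=B^2+2B\sin\alpha+4\sin^2\alpha$. Differentiation gives

$$\ddot f/f=J-(B+2\sin\alpha)^2/P+2\cos^2\alpha .$$

Both $B^2$ and $(B+2\sin\alpha)^2$ are at most $4J/3$, and $P\ge4$. Hence

$$\ddot f/f\ge B^2/2+2\cos^2\alpha\ge2|B\cos\alpha|\ge B\dot F_b/F_b .$$

Now let $w=u/s$. Along geodesics, $\dot w=\cos\alpha-w\sin\alpha$ and $\ddot w=w$. By Lemma 2.1, at the end of a step with $w>0$, the vector $(\cos\alpha,\sin\alpha+b)$ is a positive multiple of $(-P/w,2)$. There $\sin\alpha\le-b+2w/P$, and so

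$$\dot w\ge bw-1-2w^2/P\ge1\qquad\text{if }3/b\le w\le5/b .$$

Choose $a>0$ so small that, on every geodesic arc of $F_b$-length at most $a$ that meets $\{w=4/b\}$, the function $w$ stays in $[3/b,5/b]$ and $\dot w$ varies by less than $1$. A step of length at most $a$ that meets $\{w=4/b\}$ then has $\dot w>0$ throughout. So no step of length at most $a$ leaves the set $\{w\ge4/b\}$.

Since $f=w^Ps^{P-2}$, the open set $\{w>4/b,\ 2\bar\lambda f<a^2\}$ is non-empty. From it, all steps are shorter than $a$, so $w(x_k)\ge4/b$ for all $k$. Theorem 4.1 gives $f(x_k)\to0$, and therefore $s(x_k)\to0$. □

For $b=0$ the same function is convex, and every proximal sequence with $S_k\to\infty$ converges [6].

## 6 The Speed of Decision Making

In the model of [3], an agent who moves at constant speed spends a time proportional to $L_k$. For $0<\gamma<1$, let

$$E(\gamma)=\sup\{L_k:\ \Delta_k\ge\gamma\Delta_0\}.$$

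This is the effort spent while at least a fraction $\gamma$ of the initial gap remains.

**Corollary 6.1** *Under the hypotheses of Theorem 4.1, the following hold.*

(i) *On a Riemannian Hadamard manifold, $E(\gamma)\le\rho_0\log(1/\gamma)$.*

(ii) *In general, $E(\gamma)\le\rho_0(\gamma^{-\Lambda}-1)/\Lambda$.*

(iii) *For each $\Lambda'\in\,]0,\Lambda[$, there is a convex $C^1$ KL function on a Finslerian Hadamard manifold of reversibility at most $\Lambda$ such that, with $\lambda_k=1$ and from an open set of starting points, $E(\gamma)\asymp\gamma^{-\Lambda'}$ as $\gamma\to0$.*

*Proof* In case (i) we have $\rho_k\le\rho_0$ by [6], so (11) gives $\Delta_k\le\Delta_0e^{-L_k/\rho_0}$. Part (ii) restates the first bound of Theorem 4.1. For (iii), apply Theorem 4.2 with $\kappa=1/\Lambda'$, and recall that $L_k$ tends to infinity with increments at most $1$. □

Near an accumulation point, the time estimates of [3, Sect. 6] grow polynomially with a local reversibility constant. Measured from the starting point, the dependence is much stronger. If undoing a change can cost $\Lambda$ times as much as making it, each halving of the gap can multiply the total effort by a factor whose geometric mean is arbitrarily close to $2^\Lambda$.

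## 7 Conclusions

For convex functions with minimizers on Finslerian Hadamard manifolds of reversibility at most $\Lambda$, the optimal exponents of the proximal point method are $1/\Lambda$ in terms of effort and $1/(2\Lambda+1)$ in terms of the sum of the step sizes. The KL property does not improve them, because the iterates may never come near the solution set.

Three questions remain open.

- The dimension in Theorem 4.2 depends on $\Lambda$ and $\kappa$. We do not know the optimal exponents in a prescribed dimension.
- We do not know whether the endpoint $\kappa=1/\Lambda$ is attained.
- Theorem 4.1 says nothing when the reversibility is unbounded. It would be interesting to know whether the values can then fail to converge to the minimum although $S_k\to\infty$.
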